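# Multi-Metric Validation Under a Fixed Budget: Any Number of Metrics Costs at Most One Rehearsal

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-phase design of Zhang, Fiez, Liu and Liu (2025), adaptive exploration selects a treatment, which must then beat the control on all $M$ metrics in an A/B test. This paper asks how often the whole pipeline fails, given that some treatment would fail the test with probability at most $\beta$. The answer depends on $\gamma$, the exploration budget divided by the cost of rehearsing the test once on every treatment. For many treatments and small $\beta$, we determine the exact minimax exponent for every $\gamma$ and every growth rate of $M$. With one metric, the failure probability is $\beta^{\gamma/(\gamma+1)+o(1)}$. With arbitrarily many metrics, it tends to $1-\gamma$ when $\gamma<1$ and is $\beta^{(\gamma-1)/\gamma+o(1)}$ when $\gamma>1$. The worst-case price of multiple metrics is therefore additive and equals one rehearsal. The upper bound holds for any known correlation between metrics. It is attained by eliminating on a Gaussian soft minimum of the $z$ values.

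## 1 Introduction

A new product version is often launched only after a confirmatory A/B test shows an improvement in each of several metrics. When there are many candidates, an adaptive experiment first decides which one to test. Zhang et al. (2025) formalize this pipeline as the multi-metric multi-armed bandit (M3AB). Their algorithm SHRVar seeks the treatment whose weakest metric is most likely to pass, and their theory bounds the probability of missing that treatment. Their experiments also report how often the selected treatment passes validation. This second quantity decides whether anything is launched, and it is our subject.

**Experimentation Framework.** Exploration spends $T$ pulls on $A$ treatments and a control, and validation spends $T_v$ pulls. Suppose some treatment would fail validation with probability at most $\beta$. *How large must $T$ be, relative to $T_v$, for the pipeline to be nearly as reliable as that treatment, and how much of this budget is due to having many metrics?* A union bound over metrics suggests a cost that grows like $\log M$. We show that the cost is bounded, and we compute it.

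**Challenges.** First, many small risks can add up to a likely failure, so the weakest metric does not determine the outcome. Second, one weak metric can hide among the noisy estimates of many strong ones. Third, the loss from a wrong selection depends on which treatment is selected, so all quality levels must be handled together.

**Related Work.** The model and the relative-variance sampling rule are due to Zhang et al. (2025). Our elimination schedule builds on Hassidim et al. (2020), who obtain a sharp leading constant for approximate selection with scalar rewards. We know of no earlier minimax analysis of the probability of passing a multi-metric validation.

**Contributions.**

- We determine the minimax exponent of the failure probability (Theorems 1 and 2). It has three regimes and stops depending on $M$ once $M$ is large. The lower bound covers all adaptive algorithms.
- We propose Soft-Min Elimination (SME), which approaches this exponent under any known covariances. In this sense independent metrics are the worst case.
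- We prove a finite-sample bound on the excess failure probability that does not involve $M$ (Theorem 3). We also show that the hard minimum and the plug-in passing probability can reverse the ranking of treatments (Proposition 2).

## 2 Related Works

### 2.1 Pure Exploration Objectives

**Best Arm Identification.** Sequential halving (Karnin et al., 2013) and its variance-aware version (Lalitha et al., 2023) underlie SHRVar. Limits on fixed-budget error exponents are studied by Carpentier and Locatelli (2016), Degenne (2023) and Goldberger (2026). Li et al. (2026) treat max-min objectives in trees. The losses in these works do not involve a later test.

**Approximate Selection.** Median elimination (Even-Dar et al., 2006) avoids a $\log A$ factor by requiring only that some good arm survive each round. Hassidim et al. (2020) discard most arms in the first round and prove a matching lower bound for elimination algorithms. We use both ideas. The single-metric case of our result is close to their work, and our main contribution is the dependence on the metrics.

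### 2.2 Selection Followed by Testing

Two-stage selection and testing is classical in clinical trials (Thall et al., 1988). Xu et al. (2025) balance winner selection against effect estimation for one outcome. Lucadamo et al. (2012) use simulation to compare pilot-based estimates of power for co-primary endpoints.

### 2.3 Gaussian Tools

Estimating a Gaussian probability without bias by restoring the missing variance is a classical Rao–Blackwell construction (Kolmogorov, 1950). Our score is its probit transform. Proposition 1(c) is a form of the inequality of Landau and Shepp (1970). Proposition 1(d) uses the disjoint-prism argument of Nazarov (2003); see also Klivans et al. (2008). The lower bound combines a bandit change of measure (Mannor and Tsitsiklis, 2004) with the truncated second moment used in sparse detection (Ingster, 1997).

## 3 Preliminaries

We write $[x]_+=\max\{x,0\}$, and $\lesssim$ hides absolute constants. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The letter $Z$ denotes a standard normal vector. Vector inequalities are coordinatewise.

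**M3AB with Correlated Metrics.** There is a control $0$ and there are treatments $1,\dots,A$, with $A\ge2$. Each pull of arm $a$ returns an independent $\mathcal N(\mu_a,\Sigma_a)$ vector in $\mathbb R^M$. The means are unknown, and the covariances are known and positive definite. Zhang et al. (2025) take them to be diagonal.

Let $D_a$ be the diagonal part of $\Sigma_a+\Sigma_0$, and let $C_a$ be the correlation matrix of $\Sigma_a+\Sigma_0$. Define
$$u_a=\min\{u:\Sigma_a\preceq u(\Sigma_a+\Sigma_0)\}\in(0,1),\qquad W=\sum_{a=1}^A u_a .$$
For independent metrics, $u_a=\max_i\rho_{a,i}^2$, where $\rho_{a,i}^2=(\Sigma_a)_{ii}/(D_a)_{ii}$ is the relative variance.

**Exploration.** An algorithm makes at most $T$ pulls and recommends a treatment $\hat a$. It may be adaptive and randomized.

**Validation.** The treatment $\hat a$ and the control each receive $n=T_v/2$ fresh pulls. The $z$ values of treatment $a$ are
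$$z_a=D_a^{-1/2}(\mu_a-\mu_0)+\xi_a ,$$
where $\xi_a$ is a known vector of validation constants. Metric $i$ passes when the empirical version of $z_{a,i}$ is nonnegative. Both the $z$-test and the Bayesian test of Zhang et al. have this form. With $\theta_a=\sqrt n\,z_a$, treatment $a$ fails validation with probability
$$q_a=1-\mathbb P\big(\theta_a+C_a^{1/2}Z\ge0\big).$$

**Objective.** The pipeline fails with probability $\mathbb E[q_{\hat a}]$. We study
$$\mathrm{Fail}^*=\inf_{\text{algorithms}}\ \sup_{\mu:\ \min_a q_a\le\beta}\ \mathbb E[q_{\hat a}].$$

**Rehearsal Budget.** If the control mean were known, $nu_a$ pulls of treatment $a$ would estimate $\theta_a$ with covariance at most $C_a$. That is enough to simulate one validation. We call
$$T_r=nW$$
the *rehearsal budget*. When all arms share one covariance matrix, $T_r=AT_v/4$.

**Asymptotic Regime.** We consider sequences of problems with
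$$\beta\to0,\qquad W\to\infty,\qquad \frac T{T_r}\to\gamma\in(0,\infty),\qquad \frac{\log M}{\log(1/\beta)}\to m\in[0,\infty],\tag{R}$$
and we include in (R) the conditions $\log A=O(W)$ and $A\log A=o(T)$. No relation between the rates of $W$ and $\beta$ is assumed. With a shared covariance matrix, the conditions on $A$ and $W$ reduce to $A\to\infty$ and $\log A=o(T_v)$.

### 3.1 Joint and Max-Min Validation

The max-min treatment can be a poor choice for passing validation. Suppose treatment 1 fails one metric with probability $\beta$ and has negligible risk elsewhere. Suppose treatment 2 fails each metric independently with probability $\beta/2$. The max-min rule prefers treatment 2, which fails with probability tending to one when $M\beta\to\infty$.

Zhang et al. adopt the max-min rule to avoid treatments that are inferior in some metric. A small failure probability also gives this protection. If $\xi_a\le0$, an inferior treatment has $q_a\ge1/2$, so one is selected with probability at most $2\,\mathbb E[q_{\hat a}]$.

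## 4 Characterization of the Passing Probability

**Definition 1 (Gaussian Soft Minimum).** For $x\in\mathbb R^M$ and a temperature $\tau>0$, let
$$F_{a,\tau}(x)=\tau\,\Phi^{-1}\Big(\mathbb P\big(x+\tau C_a^{1/2}Z\ge0\big)\Big),\qquad F_{a,0}(x)=\min_i x_i .$$
The *joint $z$ value* of treatment $a$ is $\zeta_a=F_{a,1}(\theta_a)$, so that $q_a=\bar\Phi(\zeta_a)$.

For independent metrics, $F_{a,\tau}(x)=\tau\Phi^{-1}\big(\prod_i\Phi(x_i/\tau)\big)$. We also write
$$q_a(\omega)=1-\mathbb P\big(\theta_a+\omega C_a^{1/2}Z\ge0\big)$$
for the failure probability when the validation noise is multiplied by $\omega$.

**Proposition 1.** *For every treatment $a$:*

*(a) If $X\sim\mathcal N(\theta_a,\sigma^2C_a)$ and $\tau>0$, then $\mathbb E\,\bar\Phi(F_{a,\tau}(X)/\tau)=q_a(\sqrt{\sigma^2+\tau^2})$.*

*(b) For $\tau\ge0$, the map $w\mapsto F_{a,\tau}(\theta_a+C_a^{1/2}w)$ is $1$-Lipschitz.*

*(c) If $0\le\tau\le\nu$, then $[F_{a,\tau}]_+\ge[F_{a,\nu}]_+$.*

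*(d) If $q_a<1/2$ and $\omega\ge1$, then $q_a(\omega)\le(3M)^{1-1/\omega^2}q_a^{1/\omega^2}$.*

**Choice of Temperature.** Suppose the exploration noise is $\sigma<1$ times the validation noise. By (a), the temperature $\sqrt{1-\sigma^2}$ gives an unbiased estimate of $q_a$. By (b), the fluctuations of the score are bounded independently of $M$. When $\sigma\ge1$, no noise is missing, and we use the hard minimum as SHRVar does.

## 5 A Soft-Min Elimination Algorithm for M3AB

SME has one parameter $\eta\in(0,1/2]$ and does not use $\beta$. Let $W_1=\max\{W,2\}$ and $W_s=\eta^{2(s-1)}W_1$. Let $L$ be the last index with $W_L\ge2$, so that $L\le\log_2W_1\le\log_2A$. Put $T'=T-(A+1)L$, assumed positive, and set
$$T_s=(1-\eta)^2\eta^{s-1}T'\quad(s<L),\qquad T_L=\eta T',$$
$$\sigma_s^2=\frac{n(\sqrt{W_s}+1)^2}{T_s},\qquad \tau_s=\sqrt{[1-\sigma_s^2]_+}.$$

**Algorithm 1: Soft-Min Elimination (SME).** Start with $\mathcal A_1=\{1,\dots,A\}$. For $s=1,\dots,L$:

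1. Pull each $a\in\mathcal A_s$ and the control, respectively,
$$N_s(a)=\Big\lceil\frac{u_aT_s}{W_s+\sqrt{W_s}}\Big\rceil\quad\text{and}\quad N_s(0)=\Big\lceil\frac{\sqrt{W_s}\,T_s}{W_s+\sqrt{W_s}}\Big\rceil\quad\text{times}.$$
2. Compute the empirical $z$ values $\hat z_s(a)$ from these pulls. Add independent centered Gaussian noise to $\sqrt n\,\hat z_s(a)$ so that the result $X_s(a)$ has covariance $\sigma_s^2C_a$.
3. Sort $\mathcal A_s$ by decreasing score $Y_s(a)=F_{a,\tau_s}(X_s(a))$.
4. If $s<L$, let $\mathcal A_{s+1}$ be the longest initial segment with $\sum u_a\le W_{s+1}$. If $s=L$, recommend the first treatment and set $\mathcal A_{L+1}=\{\hat a\}$.

**Variance Equalization.** Step 2 is possible because
$$\operatorname{Cov}\big(\sqrt n\,\hat z_s(a)\big)\preceq n\Big(\frac{u_a}{N_s(a)}+\frac1{N_s(0)}\Big)C_a\preceq\sigma_s^2C_a .$$

**Budget.** Round $s$ uses at most $T_s+A+1$ pulls, and $\sum_sT_s\le T'$. Hence the budget is respected. The active set is never empty, since $u_a<1$ and $W_s\ge2$. For small $\eta$ and large $W$, almost all pulls go to the first round.

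## 6 Theoretical Results

Let $m_1=\gamma/(\gamma^2+\gamma+1)$. Let $m_2=1/(\gamma-1)$ if $\gamma>1$, and $m_2=\infty$ otherwise. Define
$$\alpha(\gamma,m)=\begin{cases}\dfrac{\gamma-m}{\gamma+1},& m\le m_1,\\[2mm] \Big[\sqrt{1+m}-\sqrt{m/\gamma}\,\Big]_+^2,& m_1<m<m_2,\\[2mm] \big[1-1/\gamma\big]_+,& m\ge m_2 .\end{cases}$$
The branches agree at their boundaries, and $\alpha$ is continuous in $\gamma$.

**Theorem 1.** *Assume (R), with arbitrary covariances, and fix $\varepsilon>0$. For every sufficiently small fixed $\eta$, SME eventually satisfies*
$$\sup_{\mu:\ \min_aq_a\le\beta}\mathbb E[q_{\hat a}]\le\beta^{\alpha(\gamma,m)-\varepsilon}.$$

**Theorem 2.** *Assume (R) with independent metrics. If $m>0$, assume also that $\rho_{a,i}$ does not depend on $i$. Then*
$$\mathrm{Fail}^*=\beta^{\alpha(\gamma,m)+o(1)}.$$
*If moreover $m=\infty$ and $\gamma<1$, then $\mathrm{Fail}^*\to1-\gamma$.*

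The assumption on $\rho_{a,i}$ holds, for example, when variances differ across metrics but not across arms.

**Proof Roadmap.** Appendix B shows that the positive part of a score exceeds $[\zeta_a]_+$ by only $O(\sigma_s)$ on average, whatever $M$ is. Averaging over the survivors then shows that the recommended treatment has a joint $z$ value nearly as large as the first-round score of the best treatment, capped at its true value. Proposition 1 and Jensen's inequality control the lower tail of that score. Appendix C plants one weak metric at a random position in every treatment but one. It shows that a lightly sampled clean treatment is too often mistaken for a planted one.

**One Extra Rehearsal.** The formula gives
$$\alpha(\gamma+1,\infty)=\alpha(\gamma,0).$$
Fix a target exponent $\alpha\in(0,1)$. To first order, the budget needed for failure probability $\beta^{\alpha+o(1)}$ is
$$\frac{\alpha}{1-\alpha}\,T_r\quad\text{with one metric},\qquad \frac{\alpha}{1-\alpha}\,T_r+T_r\quad\text{with arbitrarily many}.$$
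The surcharge does not depend on the target. It is paid in full once $M\ge\beta^{-(1-\alpha)/\alpha}$, and further metrics cost nothing.

**Below One Rehearsal.** For $m=\infty$ and $\gamma<1$, the best success probability tends to $\gamma$. It is approached by concentrating the budget on a random fraction $\gamma$ of the treatments. Screening all treatments with smaller samples cannot improve on this in the worst case.

**The Three Regimes.** For $m<m_1$, the hardest instances cause failure through a rare error in exploration followed by a rare failure in validation. For $m>m_1$, typical exploration noise already hides the weak metric. For $m\ge m_2$ and $\gamma>1$, the hardest instances use only about $\beta^{-1/(\gamma-1)}$ of the metrics.

The next result requires neither small $\beta$ nor many treatments.

**Theorem 3.** *For any $M$, any covariances and $T\ge2(A+1)\log_2A$, SME with $\eta=1/2$ satisfies*
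$$\mathbb E[q_{\hat a}]-\min_aq_a\lesssim\sqrt{\frac{T_v\,(W+\log A)}{T}}.$$
*For independent metrics with $W\ge4$, every algorithm has an instance on which the left side is $\gtrsim\min\{1,\sqrt{T_vW/T}\}$.*

**Comparison to SHRVar.** The bound of Zhang et al. is $6M\log_2A\cdot\exp\big(-T/(2H_3\log_2A)\big)$, where $H_3$ depends on the gaps. It concerns the max-min treatment, so by Section 3.1 it does not control the failure probability when $M\beta$ is large. Theorems 1 and 3 control that probability directly and need no gap. They do not bound the chance of identifying the max-min treatment.

### 6.1 Discussions on the Elimination Rule

Two natural alternatives to our score are the hard minimum ($\tau=0$) and the plug-in passing probability ($\tau=1$). With many metrics, both can fail at any fixed noise level $\sigma<1$, however small.

**Proposition 2.** *Let the metrics be independent, and fix $\sigma>0$ and $\tau\ge0$ with $\sigma^2+\tau^2\ne1$. As $M\to\infty$, there are treatments with $q_1\to0$ and $q_2\to1$ such that any estimates $X_a\sim\mathcal N(\theta_a,\sigma^2I)$ satisfy*
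$$\mathbb P\big(F_{2,\tau}(X_2)>F_{1,\tau}(X_1)\big)\to1 .$$

## 7 Numerical Results

The table evaluates the formula for $\alpha(\gamma,m)$. It is not based on simulation. For integer $\gamma$, the last column repeats the $m=0$ column one row later, which is the extra rehearsal.

| $\gamma$ | $m=0$ | $m=1/4$ | $m=1/2$ | $m=1$ | $m=\infty$ |
|---|---|---|---|---|---|
| 1/2 | 0.333 | 0.167 | 0.051 | 0 | 0 |
| 1 | 0.500 | 0.375 | 0.268 | 0.172 | 0 |
| 2 | 0.667 | 0.583 | 0.525 | 0.500 | 0.500 |
| 3 | 0.750 | 0.688 | 0.667 | 0.667 | 0.667 |
| 4 | 0.800 | 0.753 | 0.750 | 0.750 | 0.750 |

## 8 Conclusion

We determined the minimax failure exponent of exploration followed by multi-metric validation. Additional metrics raise the required budget by at most one rehearsal, and that amount is necessary in the worst case.

The results assume Gaussian rewards with known covariances. The exponent is a first-order statement, so its $o(1)$ term may matter at moderate $\beta$. We have not determined the exponent for fixed $A$ or for each individual covariance structure.

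## Appendix A: Proof of Proposition 1

The proofs use three standard facts. Below, $N$ and $N'$ are independent standard normal variables.

**(G1) Isoperimetry** (Borell, 1975). If $\mathbb P(Z\in S)\ge\Phi(x)$, then $\mathbb P(\operatorname{dist}(Z,S)\le t)\ge\Phi(x+t)$ for $t\ge0$. Consequently, if $g$ is $\sigma$-Lipschitz and $y$ is a median of $g(Z)$, then $g(Z)$ lies stochastically between $y-\sigma[N]_+$ and $y+\sigma[N]_+$.

**(G2) Concentration** (Boucheron et al., 2013, Theorem 5.5). If $g$ is $\sigma$-Lipschitz, then $\mathbb Ee^{\lambda(g(Z)-\mathbb Eg(Z))}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Hence $\operatorname{Var}g(Z)\le\sigma^2$, and the maximum of $k$ such centered variables has mean at most $\sigma\sqrt{2\log k}$.

**(G3) Tail bounds.** For $t\ge0$,
$$\bar\Phi(t)\le\tfrac12e^{-t^2/2},\qquad \varphi(t)\le(1+t)\bar\Phi(t),\qquad t\varphi(t)\le(1+t^2)\bar\Phi(t).$$

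Fix a treatment and drop its index. The rows $c_i$ of $-C^{1/2}$ are linearly independent unit vectors. Put
$$K=\{w:\langle c_i,w\rangle\le\theta_i\text{ for all }i\},\qquad f_\tau(w)=F_\tau(\theta+C^{1/2}w).$$
Then $q(\omega)=\mathbb P(\omega Z\notin K)$, and $\Phi(f_\tau(w)/\tau)=\mathbb P(w+\tau Z\in K)$ for $\tau>0$. For $t\ge0$, we have $f_0(w)\ge t$ exactly when $K$ contains the ball of radius $t$ around $w$.

**(a)** For an independent copy $Z'$ of $Z$, the expectation equals $\mathbb P(\sigma Z'+\tau Z\notin K)$.

**(b)** The function $f_0$ is a minimum of $1$-Lipschitz functions. For $\tau>0$, suppose $\mathbb P(w+\tau Z\in K)=\Phi(x)$. The Neyman–Pearson lemma gives $\mathbb P(w'+\tau Z\in K)\le\Phi(x+\|w-w'\|/\tau)$, which is the claim.

**(c)** Suppose $\nu>0$ and $f_\nu(w)=t>0$. The convex set $S=(K-w)/\nu$ has Gaussian measure $\Phi(t/\nu)$. Each of its defining half-spaces has at least this measure, so $S$ contains the centered ball of radius $t/\nu$. This proves the case $\tau=0$.

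For $\tau>0$, convexity shows that $(\nu/\tau)S$ contains the neighborhood of $S$ of radius $(\nu/\tau-1)t/\nu$. By (G1), its measure is at least $\Phi(t/\tau)$. Thus $f_\tau(w)\ge t$.

**(d)** Since $q<1/2$, every $\theta_i$ is positive. Put $t_i=\theta_i/\omega$ and $\pi_i=\mathbb P(\omega Z\in K\mid\langle c_i,Z\rangle=t_i)$. Differentiating the multivariate normal distribution function gives
$$\omega q'(\omega)=\sum_it_i\varphi(t_i)\pi_i .$$

Consider the prisms $\{x+rc_i:\ x\in K/\omega,\ \langle c_i,x\rangle=t_i,\ r>0\}$. They lie outside $K/\omega$. They are disjoint, because $x$ is the unique nearest point of $K/\omega$ to $x+rc_i$ and the $c_i$ are distinct. The $i$-th prism has Gaussian measure $y_i=\pi_i\bar\Phi(t_i)$, so $y:=\sum_iy_i\le q(\omega)$.

By (G3), $t_i\varphi(t_i)/\bar\Phi(t_i)\le1+t_i^2\le2\log(1/y_i)$. Therefore
$$\omega q'(\omega)\le2\sum_iy_i\log\frac1{y_i}\le2y\log\frac{3M}y\le2q(\omega)\log\frac{3M}{q(\omega)} .$$
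The second step is Jensen's inequality. The third holds because $y\log(3M/y)$ increases on $(0,1]$. It follows that $\omega^2\log(3M/q(\omega))$ is nondecreasing in $\omega$, which gives (d). ∎

## Appendix B: Proof of Theorem 1

In the first two lemmas, we fix a treatment and $\sigma>0$, and set $\tau=\sqrt{[1-\sigma^2]_+}$, $Y=f_\tau(\sigma Z)$ and $U=[Y]_+$.

**Lemma 1.** *We have $\mathbb E\big[U-[\zeta]_+\big]_+\le2\sigma$ and $\mathbb E\big[\tau[\zeta]_+-U\big]_+\le2\sigma$.*

*Proof.* Let $y$ be a median of $Y$. By (G1) and Proposition 1(b), both $\mathbb E[Y-y]_+$ and $\mathbb E[y-Y]_+$ are at most $\sigma$. It therefore suffices to show
$$\tau[\zeta]_+-\sigma\le[y]_+\le[\zeta]_++\sigma .$$

The left inequality is trivial if $\tau=0$. Otherwise, Proposition 1(a), (G1) and the concavity of $\Phi$ on $[0,\infty)$ give
$$\Phi(\zeta)=\mathbb E\,\Phi(Y/\tau)\le\mathbb E\,\Phi\Big(\frac{[y]_++\sigma[N]_+}\tau\Big)\le\Phi\Big(\frac{[y]_++\sigma}\tau\Big).$$
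For the right inequality, we may assume $y>\sigma$.

**Case 1: $\sigma\ge1$.** The polyhedron $K_y=\{f_0\ge y\}$ satisfies $\mathbb P(\sigma Z\in K_y)\ge1/2$, so it contains the origin. By convexity, $\mathbb P(Z\in K_y)\ge1/2$. The $y$-neighborhood of $K_y$ lies in $K$, so (G1) gives $\zeta\ge y$.

**Case 2: $\sigma<1$.** By Proposition 1(a) and (G1),
$$\bar\Phi(\zeta)\le\mathbb P(\tau N'+\sigma[N]_+\ge y)=\bar\Phi(y)+\mathbb P(y\le\tau N'<y-\sigma N).$$
The last probability is at most $\bar\Phi(y)/2\le\sqrt{2\pi}\,\varphi(y)/4$. It is also at most $\sigma\varphi(y)/(\tau\sqrt{2\pi})$. Using the first bound if $\sigma^2\ge1/2$ and the second otherwise, it is at most $\sigma\varphi(y)$. Hence $\bar\Phi(\zeta)\le\bar\Phi(y)+\sigma\varphi(y)\le\bar\Phi(y-\sigma)$. ∎

**Lemma 2.** *Suppose $q\le\beta<1/2$, and let $\bar\zeta=\bar\Phi^{-1}(\beta)$. For every $v\in(0,1]$ with $\omega^2:=\sigma^2+v\ge1$,*
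$$\mathbb Ee^{-\min\{U,\bar\zeta\}^2/2}\le e^{-\bar\zeta^2/2}+\Big(\sqrt{2\pi}\,\big(1+\bar\zeta/\sqrt v\big)\,(3M)^{1-1/\omega^2}\beta^{1/\omega^2}\Big)^v .$$

*Proof.* Since $\sqrt v\ge\tau$, parts (c), (a) and (d) of Proposition 1 give
$$\mathbb E\,\bar\Phi(U/\sqrt v)\le\mathbb E\,\bar\Phi\big(f_{\sqrt v}(\sigma Z)/\sqrt v\big)=q(\omega)\le(3M)^{1-1/\omega^2}\beta^{1/\omega^2}.$$
On $\{U\le\bar\zeta\}$, (G3) gives $e^{-U^2/(2v)}\le\sqrt{2\pi}(1+\bar\zeta/\sqrt v)\,\bar\Phi(U/\sqrt v)$. Raise this to the power $v$ and apply Jensen's inequality. The event $\{U>\bar\zeta\}$ contributes at most $e^{-\bar\zeta^2/2}$. ∎

The next lemma bounds the loss in one round.

**Lemma 3.** *Fix a round $s$ and real numbers $x_a$. Let $\hat x_a=\psi(Y_s(a))$ for a nondecreasing function $\psi$, and let $O_a=[\hat x_a-x_a]_+$. Define*
$$Q_s=\frac2{W_{s+1}}\sum_{a\in\mathcal A_s}u_aO_a\quad(s<L),\qquad Q_L=\max_{a\in\mathcal A_L}O_a .$$
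*Then $\max_{a\in\mathcal A_{s+1}}x_a\ge\min\{x_b,\hat x_b\}-Q_s$ for every $b\in\mathcal A_s$.*

*Proof.* This is clear if $b$ survives. Otherwise, every survivor $a$ satisfies $x_a\ge\hat x_b-O_a$, which settles the case $s=L$. For $s<L$, the survivors have total weight greater than $W_{s+1}-1\ge W_{s+1}/2$. Average the inequality over them with weights $u_a$. ∎

**Step 1: noise levels.** Let $r=nW_1/T'$. Since $(\sqrt{W_s}+1)^2\le3W_s$ and $W_L<2/\eta^2$,
$$\sigma_s^2\le12r\eta^{s-1}\quad(s<L),\qquad \sigma_L^2\le\frac{6r}{\eta^3W_1}.\tag{1}$$
Fix $\eta$ small enough that $\delta:=\sqrt{50\eta/\gamma}<1$. Under (R), we have $L\to\infty$, $r\to1/\gamma$ and $\sigma_1^2\to1/\gamma_1$, where $\gamma_1=(1-\eta)^2\gamma$. Also,
$$\sum_{s\ge2}\sigma_s^2\le24\eta/\gamma+o(1).\tag{2}$$
All estimates below are uniform over instances with $\min_aq_a\le\beta$.

**Step 2: reduction to the first round.** Let $b_s$ maximize $\zeta_a$ over $\mathcal A_s$. Put
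$$g_s=[\zeta_{b_s}]_+,\qquad U_s=[Y_s(b_s)]_+,\qquad R_s=[\tau_sg_s-U_s]_+,\qquad S=\min\{U_1,\bar\zeta\}.$$
Apply Lemma 3 with $x_a=[\zeta_a]_+$ and $\hat x_a=[Y_s(a)]_+$. Since $g_1\ge\bar\zeta$, we obtain
$$g_2\ge S-Q_1,\qquad g_{s+1}\ge\tau_sg_s-R_s-Q_s\quad(s\ge2).$$
By (2), eventually $\prod_{s\ge2}\tau_s\ge1-\sum_{s\ge2}\sigma_s^2\ge1-\delta$. Therefore
$$[\zeta_{\hat a}]_+\ge(1-\delta)S-V,\qquad V=\sum_{s=1}^LQ_s+\sum_{s=2}^LR_s .\tag{3}$$

**Step 3: the remainder $V$.** Condition on the history before round $s$. Lemma 1 and (G2) give
$$\mathbb ER_s\le2\sigma_s,\qquad \mathbb EQ_s\le4\sigma_s/\eta^2\quad(s<L),\qquad \mathbb EQ_L\le\sigma_L\big(2+\sqrt{2\log A}\big).$$
By (1) and $\log A=O(W)$, these bounds sum to at most a constant $c$ along the sequence.

The normalized errors in round $s$ can be written as
$$C_a^{-1/2}(X_s(a)-\theta_a)=B_aZ_0+B_a'Z_a .$$
Here $Z_0$ is the standardized control noise, and $Z_a$ accounts for the treatment noise and the added noise. These standard normal vectors are independent. The operator norms satisfy $\|B_a\|^2\le n/N_s(0)\le\sigma_s^2/\sqrt{W_s}$ and $\|(B_a\ \,B_a')\|=\sigma_s$.

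By Proposition 1(b), $R_s$ is a $\sigma_s$-Lipschitz function of all these vectors jointly, and $Q_L$ is $\sigma_L$-Lipschitz. For $s<L$, Cauchy–Schwarz bounds the squared Lipschitz constant of $Q_s$ by
$$\frac4{W_{s+1}^2}\bigg(\frac{\sigma_s^2}{\sqrt{W_s}}\Big(\sum_{a\in\mathcal A_s}u_a\Big)^2+\sigma_s^2\sum_{a\in\mathcal A_s}u_a^2\bigg)\le\frac{8\sigma_s^2}{\eta^4\sqrt{W_s}}\le\frac{96r}{\eta^4\sqrt{W_1}} .$$
Since $L\le\log_2W_1$, the squared Lipschitz constants of all the $Q_s$ sum to $o(1)$. By (2), those of the rounds' total contributions to $V$ sum to at most $48\eta/\gamma+o(1)\le\delta^2$.

Applying (G2) conditionally, one round at a time, gives $\mathbb Ee^{\lambda V}\le e^{\lambda c+\lambda^2\delta^2/2}$ for $\lambda\ge0$. Since $\bar\zeta^2\sim2\log(1/\beta)$,
$$\mathbb P(V>\delta\bar\zeta)\le\exp\Big(-\frac{(\delta\bar\zeta-c)^2}{2\delta^2}\Big)=\beta^{1+o(1)}.$$
On the complementary event, (3) and $0\le S\le\bar\zeta$ give $[\zeta_{\hat a}]_+^2\ge S^2-4\delta\bar\zeta^2$. As $q_a\le e^{-[\zeta_a]_+^2/2}$, we conclude that
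$$\mathbb E[q_{\hat a}]\le\beta^{1+o(1)}+\beta^{-4\delta+o(1)}\,\mathbb Ee^{-S^2/2}.\tag{4}$$

**Step 4: the exponent.** We claim that $\mathbb Ee^{-S^2/2}\le\beta^{\alpha(\gamma_1,m)+o(1)}$. We may assume $\alpha(\gamma_1,m)>0$. Apply Lemma 2 to $b_1$ with $\sigma=\sigma_1$. For finite $m$ and fixed $v$, its second term is $\beta^{e(v)+o(1)}$, where
$$e(v)=v\Big(\frac{1+m}{v+1/\gamma_1}-m\Big).$$
Choose $v$ as follows, with $m_1$ and $m_2$ evaluated at $\gamma_1$.

- If $m\le m_1$, take $v=1$. Then $e(v)=(\gamma_1-m)/(\gamma_1+1)$.
- If $m_1<m<m_2$, take $v=\sqrt{(1+m)/(m\gamma_1)}-1/\gamma_1$. The conditions $\alpha>0$, $m>m_1$ and $m<m_2$ give $v>0$, $v<1$ and $v+1/\gamma_1>1$, respectively. Then $e(v)=(\sqrt{1+m}-\sqrt{m/\gamma_1})^2$.
- If $m\ge m_2$, then $\gamma_1>1$. Take $v=1-\sigma_1^2$, so that $\omega=1$ and $M$ disappears from Lemma 2. The bound is $\beta^{1-1/\gamma_1+o(1)}$, including when $m=\infty$.

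By (4), $\mathbb E[q_{\hat a}]\le\beta^{\alpha(\gamma_1,m)-4\delta+o(1)}$. As $\eta\to0$, we have $\gamma_1\to\gamma$ and $\delta\to0$, which proves the theorem. ∎

## Appendix C: Proof of Theorem 2

Let the metrics be independent, and fix $\mu_0=0$. Suppose each treatment $a$ has a set $I_a$ of $k$ metrics with $\rho_{a,i}^2=u_a$. Fix numbers $x<h$ and $H$.

Call treatment $a$ *clean* if $\theta_{a,i}=h$ on $I_a$ and $\theta_{a,i}=H$ elsewhere. Call it *planted* if, starting from this vector, one coordinate in $I_a$ is lowered to $x$. A planted treatment has $q_a\ge\bar\Phi(x)$.

**Lemma 4.** *Fix $\gamma'>0$ and $c\ge0$, and put*
$$\kappa=1-\frac T{\gamma'T_r}-\frac1W,\qquad d=\sqrt{\gamma'}\,(h-x),\qquad \chi=\frac{e^{d^2/2+cd}}k .$$
*For every algorithm, there is an instance with one clean treatment and all others planted on which the probability $P$ of recommending a planted treatment satisfies*
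$$\kappa-\bar\Phi(c)\le P+\sqrt{P\chi}.$$
*In particular, $P\ge[\kappa-\bar\Phi(c)]_+^2/(1+\sqrt\chi)^2$.*

*Proof.* Under $\mathbb P_0$, plant every treatment at an independent uniform position. Under $\mathbb P_a$, do the same but leave $a$ clean. Let $N(a)$ be the total number of pulls of $a$, and define
$$n_a=\lfloor\gamma'nu_a\rfloor,\qquad \mathcal E_a=\{N(a)\le n_a,\ \hat a\ne a\}.$$
The treatments with $N(a)>n_a$ have total weight at most $T/(\gamma'n)$, and $\hat a$ has weight less than one. Thus $\sum_au_a\mathbf 1_{\mathcal E_a}\ge\kappa W$ always holds. Hence some $a$ has $\mathbb P_0(\mathcal E_a)\ge\kappa$, and we fix this $a$.

Generate all rewards in advance. The event $\mathcal E_a$ is determined by the first $n_a$ rewards of $a$, the rewards of the other arms, and the algorithm's randomness. Planting shifts one reward coordinate by $(h-x)/\sqrt{nu_a}$ standard deviations. On these data, the likelihood ratio of $\mathbb P_0$ to $\mathbb P_a$ is therefore
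$$\Lambda=\frac1k\sum_{j\in I_a}\Lambda_j,\qquad \Lambda_j=e^{d_aG_j-d_a^2/2},\qquad d_a=(h-x)\sqrt{\frac{n_a}{nu_a}}\le d,$$
where the $G_j$ are independent standard normal variables under $\mathbb P_a$.

Let $\tilde\Lambda=k^{-1}\sum_j\Lambda_j\mathbf 1\{G_j\le d_a+c\}$. Then $\mathbb E_a[\Lambda-\tilde\Lambda]=\bar\Phi(c)$. Each truncated term has mean at most one and is bounded by $e^{d^2/2+cd}$, so $\operatorname{Var}_a(\tilde\Lambda)\le\chi$. By Cauchy–Schwarz,
$$\kappa\le\mathbb E_a[\Lambda\mathbf 1_{\mathcal E_a}]\le\bar\Phi(c)+\mathbb P_a(\mathcal E_a)+\sqrt{\chi\,\mathbb P_a(\mathcal E_a)} .$$
Some instance in the mixture $\mathbb P_a$ has $P\ge\mathbb P_a(\mathcal E_a)$. The last claim follows from $P\le\sqrt P$. ∎

**The exponent.** Fix $\gamma'>\gamma$, and fix $c\ge0$ with $\bar\Phi(c)<1-\gamma/\gamma'$. For finite $\ell\in[0,m]$ and $0\le t<\sqrt{1+\ell}$, take
$$k=\min\{M,\lceil\beta^{-\ell}\rceil\},\qquad h=\sqrt{2\log(k/\beta)},\qquad x=t\sqrt{2\log(1/\beta)} .$$
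The sets $I_a$ exist by assumption when $m>0$, and because $k=1$ when $m=0$. By (G3), $k\bar\Phi(h)\le\beta/2$. Choose $H$ with $M\bar\Phi(H)\le\beta/2$, so that a clean treatment has $q_a\le\beta$.

We have $\bar\Phi(x)=\beta^{t^2+o(1)}$ and $\chi=\beta^{\ell-\gamma'(\sqrt{1+\ell}-t)^2+o(1)}$. Apply Lemma 4 and then let $\gamma'\downarrow\gamma$. This gives
$$\limsup\frac{\log\mathrm{Fail}^*}{\log\beta}\le t^2+\Big[\gamma\big(\sqrt{1+\ell}-t\big)^2-\ell\Big]_+ .\tag{5}$$

If $m\le m_1$, take $\ell=m$ and $t=\gamma\sqrt{1+m}/(1+\gamma)$. The expression inside the bracket is nonnegative, and the right side of (5) equals $(\gamma-m)/(\gamma+1)$.

Otherwise take $t=[\sqrt{1+\ell}-\sqrt{\ell/\gamma}]_+$, which makes the second term vanish. Choose $\ell=m$ if $m<m_2$, and $\ell=m_2$ if $m\ge m_2$ and $\gamma>1$. If $m=\infty$ and $\gamma\le1$, let $\ell\to\infty$.

In every case (5) yields $\alpha(\gamma,m)$. Theorem 1 supplies the matching bound.

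**The limit for $m=\infty$ and $\gamma<1$.** Take $k=M$ and $h=\sqrt{2\log(M/\beta)}$. Fix $x$, $c$ and $\gamma'\in(\gamma,1)$. Then $\chi=M^{\gamma'-1+o(1)}\to0$, so Lemma 4 gives
$$\liminf\mathrm{Fail}^*\ge\bar\Phi(x)\big(1-\gamma/\gamma'-\bar\Phi(c)\big).$$
Letting $x\to-\infty$, $c\to\infty$ and $\gamma'\uparrow1$ gives the lower bound $1-\gamma$.

Conversely, retain each treatment independently with probability $\pi\in(0,\gamma)$. The retained weight has variance at most $W$. So with probability $\pi-o(1)$, a given best treatment is retained and the retained weight is within $W^{2/3}$ of $\pi W$. On this event, Theorem 1 applies to the retained treatments with budget ratio $\gamma/\pi>1$, and SME fails with probability $o(1)$. Letting $\pi\uparrow\gamma$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

**Upper bound.** Here $T'\ge T/2$ and $W_1\lesssim W+\log A$. The claim is trivial if $r>1/48$. Otherwise, (1) gives $\sigma_s^2\le1/2$ for all $s$.

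Apply Lemma 3 with $x_a=1-q_a$ and $\hat x_a=\Phi(Y_s(a)/\tau_s)$. By Proposition 1(a) and (b), $\hat x_a$ has conditional mean $x_a$. It is also a $\sigma_s$-Lipschitz function of a standard normal vector, because $\tau_s\sqrt{2\pi}\ge1$.

By (G2), the expected decrease of $\max_{a\in\mathcal A_s}x_a$ is at most $9\sigma_s$ in round $s<L$. In round $L$ it is at most $\sigma_L\big(1+\sqrt{2\log(A+1)}\big)$. Summing with (1) gives
$$\mathbb E[q_{\hat a}]-\min_aq_a\lesssim\sqrt r+\sqrt{\frac{r\log A}{W_1}}\lesssim\sqrt{\frac{T_v(W+\log A)}T}.$$

**Lower bound.** Use Lemma 4 with $k=1$, $\gamma'=2T/T_r$, $c=2$, $x=0$ and $h=\min\{1,1/\sqrt{\gamma'}\}$. Then $\kappa\ge1/4$ and $d\le1$, so $P\gtrsim1$. For large $H$, recommending a planted treatment increases the failure probability by $(\Phi(h)-1/2)\,\Phi(H)^{M-1}\gtrsim h$. ∎

## Appendix E: Proof of Proposition 2

Let $\omega=\sqrt{\sigma^2+\tau^2}$ and $h=\sqrt{2\omega\log M}$. Consider a flat treatment $\theta=(h,\dots,h)$ with score $Y$. Its passing probability $\Phi(h)^M$ tends to one if $\omega>1$, and to zero if $\omega<1$.

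If $\tau>0$, Proposition 1(a) gives $\mathbb E\,\Phi(Y/\tau)=\Phi(h/\omega)^M$. If $\tau=0$, then $\mathbb P(Y\ge y)=\Phi((h-y)/\omega)^M$ for each fixed $y$. Both expressions tend to zero if $\omega>1$, and to one if $\omega<1$. Hence $Y\to-\infty$ in probability in the first case, and $Y\to+\infty$ in the second.

Now consider a treatment $\theta=(t,H,\dots,H)$. As $H\to\infty$ with $M$ fixed, its passing probability tends to $\Phi(t)$ and its score tends in law to $\mathcal N(t,\sigma^2)$. Take $H$ sufficiently large for each $M$.

If $\omega>1$, make the flat treatment number 1 and let $t\to-\infty$ sufficiently slowly. If $\omega<1$, make the flat treatment number 2 and let $t\to+\infty$ sufficiently slowly. In both cases $q_1\to0$ and $q_2\to1$, while treatment 2 has the larger score with probability tending to one. ∎
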